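# THE INVERSE OPTIMAL VALUE PROBLEM OVER PRESCRIBED COST POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse optimal value problem asks for a cost vector, from a given set, that brings the optimal value of a linear program as near as possible to a target. Ahmed and Guan showed that it is NP-hard, but polynomially solvable when the cost set is a polytope with a least element. We ask which other cost sets make it tractable for every linear program. We treat arbitrary classes of rational polytopes, given by inequalities or extended formulations, and allow the linear program further variables with known costs. Under a non-uniform form of the exponential time hypothesis we obtain two characterizations. For non-negative costs, there is a fully polynomial approximation scheme if and only if approximate convex Pareto sets of the cost polytopes can be computed in fully polynomial time. The problem is polynomially solvable if and only if the undominated vertices of the cost polytopes can be listed in polynomial time. Under the strong form of the hypothesis, trying every undominated vertex is essentially optimal for each individual polytope.

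**Keywords.** Inverse optimization, Complexity, Approximation schemes, Convex Pareto sets, Disjunctive programming.

## 1. Introduction

An inverse optimization problem seeks data under which an optimization problem behaves in a prescribed way. Usually an optimal solution is prescribed [2]. Ahmed and Guan [1] prescribed the optimal value instead. Given the value function $Q$ of a linear program, a set $C$ of cost vectors and a target $z^\star$, their problem is to minimize $|Q(c)-z^\star|$ over $c\in C$. They proved it NP-hard and traced the difficulty to the minimization of the concave function $Q$. They also found a condition on $C$ alone that removes the difficulty: if the polytope $C$ has a least element, the problem is polynomially solvable whatever the linear program.

In this paper we ask how far that condition can be relaxed. The set $C$ expresses what is known about the costs, and its shape is often the modeler's choice. Which choices lead to a problem that can be solved, or approximated, for every linear program?

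The positive results known to us rest on a short list of candidates. Since $Q$ is concave and non-decreasing, its minimum is attained at an undominated vertex of $C$. For approximation, a list that nearly minimizes every non-negative linear function is enough. Diakonikolas and Yannakakis [5] introduced such *approximate convex Pareto sets*, following Papadimitriou and Yannakakis [17]. They can be computed efficiently in fixed dimension; see [10, 16] for recent algorithms. Related lists underlie the schemes of Goyal and Ravi [8] and of Mittal and Schulz [14] for functions of fixed rank. The negative results concern the general problem or particular families. Examples are the reduction in [1], the containment problems of Freund and Orlin [7], and norm maximization [13]. Xu and Burer [20] gave copositive formulations for the extreme optimal values over a convex set of data.

To our knowledge, no necessary condition has been given that applies to every class of cost polytopes. We show that short lists are the only source of tractability, under a non-uniform exponential time hypothesis and with known-cost variables allowed in the linear program. For non-negative costs, a class admits a fully polynomial approximation scheme exactly when its approximate convex Pareto sets are computable in fully polynomial time (Theorem 5.1). A class admits a polynomial algorithm exactly when its undominated vertices can be listed in polynomial time (Theorem 5.2). Under the strong hypothesis, Theorem 5.3 gives lower bounds for each single polytope. Nothing is assumed about the dimension or the combinatorial type of the polytopes.

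The form of these results is modeled on Grohe's classification of homomorphism problems [9]. We borrow hashing from Valiant and Vazirani [19], and the evaluation of a Boolean formula on a polytope from Fiorini, Huynh and Weltge [6]; see also Hrubeš [11]. The main obstacle is that an arbitrary polytope has no 0/1 structure, and its vertices may protrude by exponentially small amounts. We show that a polytope with no small approximate Pareto set has many deep caps, and that a few coordinate hyperplanes separate these caps without cutting them.

## 2. Problem Statement, Notation, and Assumptions

A *cost polytope* is a non-empty bounded set
$$C=\{c\in\mathbb R^n \mid \exists\,u \text{ s.t. } Bc+B'u\le d\} \tag{1}$$
with rational data of encoding length $L\ge2$. The variables $u$ may be absent. All polytopes below are represented in this way. By standard estimates [18], we can compute an integer $D\ge 2$, of length polynomial in $L$, that bounds the absolute values of the numerators and denominators of all vertex coordinates of $C$.

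An *instance over $C$* consists of a rational target $z^\star$ and a rational linear program
$$Q(c):=\min\{c^Tx+g^Ty \mid Ax+A'y=b,\ x\ge0,\ y\ge0\}. \tag{2}$$
The task is to minimize $f(c):=|Q(c)-z^\star|$ over $C$, and $f^\star$ denotes the minimum. This is the problem of [1] with cost set $C\times\{g\}$. The variables $y$ have known costs, as do the slack variables and the fixed coordinates in the hardness proof of [1]. The problem *over a class $\mathcal C$* consists of all instances over members of $\mathcal C$.

We always assume (A1). Statements about approximation also assume (A2).

(A1) $Q$ is finite on $C$.

(A2) $C\subseteq\mathbb R^n_+$, $g\ge0$ and $z^\star>0$.

A point $c\in C$ is an *$\varepsilon$-solution* if $f(c)\le f^\star+\varepsilon(z^\star+f^\star)$. When the target is attainable, this says that it is met with relative error at most $\varepsilon$. Our lower bounds use only that case. Positive tolerances are taken to be reciprocals of integers. An *FPTAS* finds an $\varepsilon$-solution in time polynomial in the input length and $1/\varepsilon$.

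Let $h(x):=\min\{x^Tc\mid c\in C\}$. A finite set $S\subseteq C$ is an *$\varepsilon$-convex Pareto set* if
$$\min_{v\in S}x^Tv\le(1+\varepsilon)h(x)\qquad\text{for all }x\ge0 .$$
We write $\nu_\varepsilon(C)$ for the least size of such a set. A *minimal vertex* is a vertex of $C+\mathbb R^n_+$, or equivalently a vertex $v$ of $C$ such that no other $c\in C$ satisfies $c\le v$. Each is the unique minimizer of $x^Tc$ over $C$ for some $x>0$. The minimal vertices form the smallest $0$-convex Pareto set, and $\nu(C)$ denotes their number. The least element condition of [1, Theorem 5.2] reads $\nu(C)=1$.

We use the following non-uniform versions of the exponential time hypothesis and its strong form [12]. They refer to all large $k$ because a class may have members of only a few sizes.

(H1) There is a $\delta>0$ such that, for all large $k$, no Boolean circuit of size at most $2^{\delta k}$ decides satisfiability of 3-CNF formulas in $k$ variables.

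(H2) For every $\delta>0$ there is a $w$ such that, for all large $k$, no Boolean circuit of size at most $2^{(1-\delta)k}$ decides satisfiability of $w$-CNF formulas in $k$ variables.

The sufficiency of our conditions follows from the solution strategy of [1].

**Proposition 2.1.** *Suppose $\varepsilon=0$ or (A2) holds. Given an $\varepsilon$-convex Pareto set $S$, an $\varepsilon$-solution can be found by solving $|S|+2$ linear programs.*

*Proof.* Let $v$ minimize $Q$ over $S$. If $(x,y)$ is optimal in (2) for $c\in C$, some $v'\in S$ has $x^Tv'\le(1+\varepsilon)x^Tc$. Hence $Q(v)\le(1+\varepsilon)\min_CQ$. Using the dual of (2), one linear program gives a maximizer $c^+$ of $Q$ over $C$.

If $Q(c^+)\le z^\star$, then $c^+$ is optimal. If $Q(v)\ge z^\star$, then $z^\star+f(v)=Q(v)\le(1+\varepsilon)(z^\star+f^\star)$. Otherwise, one more linear program finds the largest $t\in[0,1]$ with $Q(c^++t(v-c^+))\ge z^\star$, and equality holds by continuity. □

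In Sections 3 and 4 we assume

(A3) $C\subseteq\mathbb R^n_+$ and $0\notin C$.

This loses nothing. Under (A2), if $0\in C$ then $\{0\}$ is a $0$-convex Pareto set. For the exact problem we may translate $C$ by $(D+1)e$, where $e$ is the vector of ones. An instance over the translate becomes one over $C$ when we add a variable $y_0=e^Tx$ of cost $D+1$.

## 3. Complexity

This section encodes satisfiability over a cost polytope that we are not free to choose. Its results need no complexity hypothesis.

For $0<\gamma\le1$, a *$\gamma$-cap* of $C$ is a set
$$\{c\in C\mid x^Tc<(1+\gamma)h(x)\},\qquad\text{where }x\ge0\text{ and }h(x)>0 .$$
Every cap contains a minimal vertex, and its complement in $C$ is convex. For a possibly empty polytope $K\subseteq C$, let $\mathcal P(K,\gamma)$ be the instance with $z^\star=1$ and
$$Q(c)=\min\{c^Tx\mid x\ge0,\ \ w^Tx\ge1\ \ \forall w\in C,\ \ w^Tx\ge1+\gamma\ \ \forall w\in K\}. \tag{3}$$

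**Lemma 3.1.** *The instance $\mathcal P(K,\gamma)$ can be written in the form (2), with $g=0$, in polynomial time. It satisfies (A1) and (A2), and has the following properties.*

(i) *$f^\star=0$ if and only if $K$ is disjoint from some $\gamma$-cap. If $K=C$, then $f^\star=\gamma$.*

(ii) *If $f^\star\le\gamma/3$, then $K$ is disjoint from some $(\gamma/2)$-cap.*

(iii) *One can compute $\gamma_0\in(0,1]$ in polynomial time such that $\mathcal P(K,\gamma_0)$ has $f^\star=0$ if and only if $K$ omits a minimal vertex of $C$.*

*Proof.* By duality, $w^Tx\ge\beta$ holds on the non-empty set (1) if and only if some $\pi\ge0$ satisfies $B^T\pi=-x$, $B'^T\pi=0$ and $-d^T\pi\ge\beta$. We apply this to $C$, and to $K$ if it is non-empty. By (A3), large multiples of $e$ are feasible in (3). Since $Q\ge1$ on $C$,
$$1+f^\star=\min_C Q=\min\{h(x)\mid x\text{ feasible in (3)}\}. \tag{4}$$
The minima are attained, because $C$ has finitely many vertices.

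A feasible $x$ with $h(x)=1$ defines a $\gamma$-cap disjoint from $K$. Conversely, a vector defining such a cap is feasible once it is scaled to $h(x)=1$. If $K=C$, feasibility means $x\ge0$ and $h(x)\ge1+\gamma$. This proves (i). Part (ii) follows from (4) and the inequality $(1+\gamma/2)(1+\gamma/3)\le1+\gamma$.

For (iii), let $q$ be the value of (4) for $\gamma=1$. It is the value of a linear program whose cost vector is a vertex of $C$. We can therefore compute an integer $N$ of polynomial length that bounds its denominator. Put $\gamma_0=1/(2N)$.

Suppose $K$ omits a minimal vertex $v$, and take $x>0$ whose unique minimizer is $v$. Then $\min_{w\in K}w^Tx>h(x)>0$, and scaling $x$ shows that $q<2$. Hence $q\le2-1/N$, so $(1+\gamma_0)q\le2$. A minimizer in (4) for $\gamma=1$ therefore defines a $\gamma_0$-cap disjoint from $K$, and (i) applies. The converse holds because every cap contains a minimal vertex. □

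We next construct the polytopes $K$. Let $P$ be a polytope and let $\ell_1,\dots,\ell_m$ be rational affine functions. The *cell* of $\sigma\in\{0,1\}^m$ is the set on which $\ell_i>0$ whenever $\sigma_i=1$ and $\ell_i<0$ whenever $\sigma_i=0$. For a formula $\psi$ built from literals by $\wedge$ and $\vee$, we define $P[\psi]$ in the manner of [6]:
$$P[\sigma_i]=P\cap\{\ell_i\ge0\},\qquad P[\neg\sigma_i]=P\cap\{\ell_i\le0\},$$
$$P[\psi\wedge\psi']=P[\psi]\cap P[\psi'],\qquad P[\psi\vee\psi']=\operatorname{conv}\big(P[\psi]\cup P[\psi']\big).$$

**Lemma 3.2.** *A representation of $P[\psi]$ can be computed in polynomial time. If $\psi$ is a tautology, then $P[\psi]=P$. Suppose that $W\subseteq P$ lies in the cell of $\sigma$ and that $P\setminus W$ is convex. Then $W\subseteq P[\psi]$ if $\psi(\sigma)=1$, and $W\cap P[\psi]=\emptyset$ if $\psi(\sigma)=0$.*

*Proof.* We form convex hulls by Balas' formulation [3], after discarding empty sets by linear programming. Each connective uses the systems of its two operands once, and adds a number of coefficients $\pm1$ that is linear in the ambient dimension. The total size is therefore polynomial.

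For $p\in P$, put $\sigma_i(p)=1$ if $\ell_i(p)\ge0$, and $\sigma_i(p)=0$ otherwise. By induction, $p\in P[\chi]$ for every subformula $\chi$ that is true at $\sigma(p)$. This proves the claim on tautologies and the first claim on $W$.

For the last claim, we show that $P[\chi]\subseteq P\setminus W$ for every subformula $\chi$ that is false at $\sigma$. For literals this holds because $W$ lies in the cell. A false conjunction has a false operand. A false disjunction has two false operands, and $P\setminus W$ is convex. □

A cap is thus either kept or removed whole, so its depth does not deteriorate as the formula grows.

For the exact problem we must tell all vertices apart. A few hyperplanes in $\mathbb R^n$ may not suffice, since a polygon of the form (1) can have exponentially many vertices. One round of lift-and-project [4] overcomes this.

**Lemma 3.3.** *In polynomial time one can construct a polytope $P\subseteq\mathbb R^n\times[0,1]^m$ that projects onto $C$, such that every vertex $v$ of $C$ has exactly one preimage $(v,\sigma(v))$. The vector $\sigma(v)$ is binary, and $v$ can be recovered from it in polynomial time.*

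*Proof.* Put $t_j(c)=2D^2c_j+1/(2D)$, and let $\beta$ be the least integer with $2^\beta>2D^3+1$. At a vertex $v$, the fractional part of $2D^2v_j$ is at most $1-1/D$. Hence $t_j(v)$ is not an integer and $\lfloor t_j(v)\rfloor=\lfloor2D^2v_j\rfloor$. This integer determines $v_j$ by continued fractions [18, Chapter 6]. Let $m=n\beta$ and
$$P_0=\Big\{(c,\lambda)\in C\times[0,1]^m\ \Big|\ 0\le t_j(c)-\sum_{i=0}^{\beta-1}2^i\lambda_{ji}\le1\ \text{ for all }j\Big\},$$
$$P=\bigcap_{j,i}\operatorname{conv}\{(c,\lambda)\in P_0\mid\lambda_{ji}\in\{0,1\}\}.$$
Every $c\in C$ lifts to $P$ by means of the binary digits of the numbers $\lfloor t_j(c)\rfloor$.

Let $v$ be a vertex and $(v,\lambda)\in P$. We show by downward induction on $i$ that $\lambda_{ji}$ is the $i$-th digit of $\lfloor t_j(v)\rfloor$. Write $(v,\lambda)$ as a convex combination, with positive weights, of points $(c',\lambda')\in P_0$ with $\lambda'_{ji}\in\{0,1\}$. Each has $c'=v$. Each also has $\lambda'_{ji'}=\lambda_{ji'}$ for $i'>i$, since these values are $0$ or $1$. Put
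$$\xi=t_j(v)-\sum_{i'>i}2^{i'}\lambda_{ji'}.$$
If $\lambda'_{ji}=1$ then $\xi\ge2^i$, and if $\lambda'_{ji}=0$ then $\xi\le2^i$. As $\xi$ is not an integer, only the correct digit occurs. □

For a formula $\psi$, apply Lemma 3.2 to this $P$ and the functions $\lambda_{ji}-1/2$. Let $K_\psi\subseteq C$ be the projection of $P[\psi]$. The unique preimage of a vertex of $C$ is a vertex of $P$, so its complement in $P$ is convex. Therefore, for every vertex $v$ of $C$,
$$v\in K_\psi\iff\psi(\sigma(v))=1. \tag{5}$$

**Theorem 3.1.** *Let $C$ satisfy (A3), let $k\ge1$, and suppose that one of the following holds.*

(a) *$\nu(C)\ge2^k$.*

(b) *We are given $\gamma$ and affine functions $\ell_1,\dots,\ell_m$ on $\mathbb R^n$, at least $2^k$ of whose cells contain a $\gamma$-cap.*

*Then a randomized polynomial-time algorithm converts these data and a CNF formula $\phi$ in $k$ variables into an instance over $C$ with $g=0$ and $z^\star=1$. If $\phi$ is unsatisfiable, then $f^\star>0$, and in case (b) $f^\star=\gamma$. The random choices do not depend on $\phi$. With probability at least $1/2$, they give $f^\star=0$ for every satisfiable $\phi$.*

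*Proof.* In case (a), let $\Sigma\subseteq\{0,1\}^m$ consist of the vectors $\sigma(v)$ of $2^k$ minimal vertices. In case (b), let it consist of the labels of $2^k$ cells that contain $\gamma$-caps. The algorithm does not need to know $\Sigma$.

Choose $k+1$ affine maps $H_0,\dots,H_k:\mathbb F_2^m\to\mathbb F_2^k$ independently and uniformly. The values of one such map are uniform and pairwise independent. So for each $\alpha\in\mathbb F_2^k$,
$$\Pr[\alpha\in H_l(\Sigma)]\ge1-\binom{2^k}{2}4^{-k}>\frac12 .$$
By a union bound, the sets $H_l(\Sigma)$ cover $\mathbb F_2^k$ with probability at least $1/2$.

A parity of $m$ bits and its negation have formulas of size $O(m^2)$. Hence
$$\psi(\sigma):=\bigwedge_{l=0}^k\neg\phi(H_l(\sigma))$$
can be written as a formula of polynomial size, with negations only on variables. In case (a) we output $\mathcal P(K_\psi,\gamma_0)$, and in case (b) we output $\mathcal P(C[\psi],\gamma)$.

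If $\phi$ is unsatisfiable, then $\psi$ is a tautology, and the polytope $K_\psi$ or $C[\psi]$ equals $C$. If $\phi$ is satisfiable and the covering holds, then $\psi$ is false at some $\sigma\in\Sigma$. In case (a), $K_\psi$ then omits a minimal vertex, by (5). In case (b), $C[\psi]$ is disjoint from a $\gamma$-cap, by Lemma 3.2. All claims now follow from Lemma 3.1. □

## 4. Structural results

We now show that a large value of $\nu_\varepsilon(C)$ always produces case (b) of Theorem 3.1, with $m$ and $1/\gamma$ polynomial in $L$ and $1/\varepsilon$.

Fix $0<\varepsilon\le1$ and put
$$\Lambda=\lceil\ln(1+D^2)\rceil,\qquad M=2n+1,\qquad\theta=\frac{\varepsilon}{10M},\qquad r=1+\theta,\qquad\kappa=\frac{\varepsilon}{3n\Lambda},$$
$$\gamma=\frac{\kappa\theta^2}{16}=\frac{\varepsilon^3}{4800\,nM^2\Lambda}. \tag{6}$$
Let $\tau_j(c)=1+Dc_j$ and $I=2\Lambda/\theta$. On $C$ we have $1\le\tau_j\le\exp(\Lambda)\le r^I$.

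We use $M$ shifted grids, indexed by $s=0,\dots,M-1$. A *slab* of grid $s$ for coordinate $j$ is a set
$$\{c\mid r^i<\tau_j(c)<r^{i+M}\},\qquad i\equiv s\ (\mathrm{mod}\ M),\quad -M\le i\le I.$$
A *$j$-box* is an intersection of slabs of one grid, one slab for each of the first $j$ coordinates. A *box* is an $n$-box. The $j$-boxes of a grid are distinct cells of the affine functions that bound their slabs. The total encoding length of these functions is polynomial in $L$ and $1/\varepsilon$.

The next proof is a multiplicative, quantitative form of the farthest point argument for Straszewicz's theorem on exposed points.

**Lemma 4.1.** *For every $x>0$ there are a vertex $v$ of $C$, a $\gamma$-cap $W$ and a box $R$ such that $v\in W\subseteq R$ and $x^Tv\le(1+\varepsilon/3)h(x)$.*

*Proof.* Scale $x$ so that $h(x)=1$. Let $v$ be a vertex that minimizes over $C$ the concave function
$$x^Tc+\kappa\sum_j\ln\tau_j(c).$$
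The second term lies in $[0,\varepsilon/3]$, so $x^Tv\le1+\varepsilon/3$.

Define $\bar x_j=x_j+\kappa D/\tau_j(v)$. For $c\in C$ put $\rho_j=\tau_j(c)/\tau_j(v)$. The choice of $v$ gives
$$\bar x^T(c-v)=x^T(c-v)+\kappa\sum_j(\rho_j-1)\ \ge\ \kappa\sum_j\omega(\rho_j), \tag{7}$$
where $\omega(\rho)=\rho-1-\ln\rho\ge0$. In particular,
$$0<h(\bar x)=\bar x^Tv\le1+\varepsilon/3+\kappa n<2 .$$
Let $W$ be the $\gamma$-cap defined by $\bar x$. It contains $v$. By (7), every $c\in W$ satisfies $\omega(\rho_j)<2\gamma/\kappa=\theta^2/8$ for all $j$.

We have $\omega(1)=\omega'(1)=0$ and $\omega''(\rho)=\rho^{-2}$. Hence $\omega(r)$ and $\omega(1/r)$ are both at least $\theta^2/(2r^2)\ge\theta^2/8$. It follows that $1/r<\rho_j<r$ on $W$.

Define $i_j\in\{0,\dots,I\}$ by $r^{i_j}\le\tau_j(v)<r^{i_j+1}$. Then
$$r^{i_j-1}<\tau_j(c)<r^{i_j+2}\qquad\text{for all }c\in W .$$
Since $M>2n$, some $s$ is congruent modulo $M$ to none of the numbers $i_j$ and $i_j+1$. For each coordinate, $W$ then lies in a single slab of grid $s$. □

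Call a slab *low* if its upper level $r^{i+M}$ is less than $2$. A *representative* of a box $R$ is a point $c\in C$, in the closure of $R$, with $c_j=0$ whenever the $j$-th slab is low. One linear program finds a representative if there is one.

**Proposition 4.1.** *Let $\mathcal R$ be a family of boxes that includes every box containing a $\gamma$-cap. Choose a representative for each member that has one. The chosen points form an $\varepsilon$-convex Pareto set. In particular, some grid has at least $\nu_\varepsilon(C)/M$ boxes that contain a $\gamma$-cap.*

*Proof.* Let $x>0$ and take $v$ and $R$ from Lemma 4.1. Each $v_j$ is either $0$ or at least $1/D$. If the $j$-th slab is low, then $\tau_j(v)<2$ and so $v_j=0$. Thus $v$ is a representative of $R$. Let $c$ be the chosen one.

Note that $r^M\le\exp(\varepsilon/10)\le1+\varepsilon/5$. If $v_j=0$, the upper level of the $j$-th slab is below $r^M<2$, so $c_j=0$. If $v_j\ge1/D$, the inequality $\tau_j(c)\le r^M\tau_j(v)$ gives
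$$c_j\le r^Mv_j+(r^M-1)/D\le(1+2\varepsilon/5)v_j .$$
Therefore
$$x^Tc\le(1+2\varepsilon/5)(1+\varepsilon/3)h(x)\le(1+\varepsilon)h(x).$$
The Pareto inequality extends to all $x\ge0$ by continuity. For the last statement, let $\mathcal R$ consist of exactly the boxes that contain a $\gamma$-cap. □

## 5. Conditions for approximability and polynomial solvability

We first show that an approximation scheme limits the number of cells that can contain a cap. This bound then lets the scheme itself find the boxes of Proposition 4.1.

**Lemma 5.1.** *Assume (H1), and suppose that the problem over $\mathcal C$ has an FPTAS. Then there is a polynomial $p$ with the following property. Let $C\in\mathcal C$ satisfy (A3), and let $C,\ell_1,\dots,\ell_m$ have total encoding length $L'$. If $1/\gamma$ is a positive integer, then at most $p(L'+1/\gamma)$ cells contain a $\gamma$-cap.*

*Proof.* Suppose $N\ge2$ cells do, and let $k=\lfloor\log_2N\rfloor$. Then $k\le m\le L'$. Fix successful random choices in Theorem 3.1(b).

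Given a 3-CNF formula in $k$ variables, which has $O(k^3)$ distinct clauses, construct the corresponding instance. Run the FPTAS with tolerance $\gamma/3$, and evaluate $f$ at the point returned. The value is at most $\gamma/3$ if the formula is satisfiable, and at least $\gamma$ otherwise.

With $C$, the $\ell_i$, $\gamma$ and the maps $H_l$ built in, this procedure becomes a circuit of size polynomial in $L'+1/\gamma$. By (H1), either $k$ is bounded by a constant or $2^{\delta k}$ is less than this size. The claim follows from $N<2^{k+1}$. □

**Theorem 5.1.** *Assume (H1), and let $\mathcal C$ be any class of non-negative cost polytopes. The problem over $\mathcal C$, under (A2), has an FPTAS if and only if an $\varepsilon$-convex Pareto set of each $C\in\mathcal C$ can be computed in time polynomial in $L$ and $1/\varepsilon$.*

*Proof.* Sufficiency is Proposition 2.1. For necessity, suppose there is an FPTAS. We may assume (A3). Take $\gamma$ from (6).

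For a $j$-box $R$, let $K=\operatorname{conv}(C\setminus R)$. This is the convex hull of $2j$ intersections of $C$ with closed half-spaces, so it has a representation of polynomial size. Run the FPTAS on $\mathcal P(K,\gamma)$ with tolerance $\gamma/3$. Say that $R$ *passes* if the point returned has $f\le\gamma/3$.

A cap is disjoint from $K$ exactly when it lies in $R$. By Lemma 3.1(i), every $j$-box that contains a $\gamma$-cap passes. By Lemma 3.1(ii), every $j$-box that passes contains a $(\gamma/2)$-cap.

Now do the following for each of the $M$ grids.

1. Set $\mathcal R_0=\{\mathbb R^n\}$.
2. For $j=1,\dots,n$, intersect each member of $\mathcal R_{j-1}$ with each slab for coordinate $j$. Let $\mathcal R_j$ consist of the intersections that pass.
3. Output a representative of each member of $\mathcal R_n$ that has one.

If a box contains a $\gamma$-cap, so do the $j$-boxes formed by its first $j$ slabs. Every such box therefore reaches $\mathcal R_n$. By Proposition 4.1, the combined output is an $\varepsilon$-convex Pareto set. By Lemma 5.1, applied with $\gamma/2$, each $\mathcal R_j$ has size polynomial in $L$ and $1/\varepsilon$. Hence so is the running time. □

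**Theorem 5.2.** *Assume (H1), and let $\mathcal C$ be any class of cost polytopes. The problem over $\mathcal C$ is polynomially solvable if and only if the minimal vertices of each $C\in\mathcal C$ can be listed in time polynomial in $L$.*

*Proof.* Sufficiency is Proposition 2.1. For necessity, translate $C$ so that (A3) holds, and let $k=\lfloor\log_2\nu(C)\rfloor$. With $m$ as in Lemma 3.3, we have $k\le m$. If $k\ge1$, fix successful choices in Theorem 3.1(a). Together with the algorithm, they give a circuit of size polynomial in $L$ for 3-CNF satisfiability in $k$ variables. By (H1), $\nu(C)$ is polynomially bounded in $L$.

It remains to find the minimal vertices. Given a non-empty binary string, let $\psi$ be the clause saying that $\sigma$ does not begin with it. By (5) and Lemma 3.1(iii), solving $\mathcal P(K_\psi,\gamma_0)$ tells us whether the string is a prefix of $\sigma(v)$ for some minimal vertex $v$. A depth-first search finds all these vectors $\sigma(v)$ with at most $2m\nu(C)$ tests. Lemma 3.3 recovers the vertices. □

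The two conditions become purely geometric if the cost polytope may be studied in advance. Say that an algorithm *uses preprocessing* if it receives an arbitrary string that depends only on $C$ and has length polynomial in $L$. For an FPTAS, the string may also depend on $\varepsilon$ and have length polynomial in $L/\varepsilon$.

**Corollary 5.1.** *Assume (H1) and allow preprocessing. The problem over $\mathcal C$ is polynomially solvable if and only if $\nu(C)$ is polynomially bounded in $L$ on $\mathcal C$. Under (A2), it has an FPTAS if and only if $\nu_\varepsilon(C)$ is polynomially bounded in $L/\varepsilon$ on $\mathcal C$.*

*Proof.* The string can be built into the circuits above. Thus the bounds in Lemma 5.1 and in the proof of Theorem 5.2 persist. Together with Proposition 4.1, they give necessity.

For sufficiency, replace each point of a smallest Pareto set by at most $n+1$ vertices of $C$ whose convex hull contains it. The result is a Pareto set of polynomial encoding length. Store it and apply Proposition 2.1. □

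Proposition 2.1 gives circuits for the problem over $C$ whose size is $\nu(C)$ times a polynomial in the input length. Under (H2), there is no polytope for which this can be improved substantially.

**Theorem 5.3.** *Assume (H2). For every $\delta\in(0,1)$ there is a constant $a$ such that the following hold for every cost polytope $C$.*

(i) *A circuit that decides whether $f^\star=0$, for all instances over $C$ of length at most $L^a$, has size at least $\nu(C)^{1-\delta}/L^a$.*

(ii) *Let $C\subseteq\mathbb R^n_+$, let $0<\varepsilon\le1$, and let $\gamma$ be given by (6). A circuit that distinguishes $f^\star=0$ from $f^\star\ge\gamma z^\star$, for all instances over $C$ that satisfy (A2) and have length at most $(L/\varepsilon)^a$, has size at least $\nu_\varepsilon(C)^{1-\delta}/(L/\varepsilon)^a$.*

*Proof.* Take $w$ from (H2). For (i), let $k=\lfloor\log_2\nu(C)\rfloor$. If $k$ is below the threshold in (H2), the claim is trivial for large $a$.

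Otherwise, note that $k$ is polynomially bounded in $L$ and that a $w$-CNF formula has $O(k^w)$ distinct clauses. With successful choices fixed, the reduction of Theorem 3.1(a) is therefore a circuit of size at most $L^{a'}$, where $a'$ depends only on $w$. Compose it with the given circuit, of size $T\ge1$. Then (H2) gives
$$2TL^{a'}\ge T+L^{a'}>2^{(1-\delta)k}\ge\nu(C)^{1-\delta}/2,$$
which proves (i) for large $a$.

For (ii), use the grid supplied by Proposition 4.1 and put $k=\lfloor\log_2(\nu_\varepsilon(C)/M)\rfloor$. The same argument applies, with Theorem 3.1(b) and with $L/\varepsilon$ in place of $L$. □

## 6. Scope of the conditions

**The three cases.** Under (H1), all three possibilities occur. Polytopes with a least element give a polynomial problem. The class of non-negative polygons of the form (1) has an FPTAS, because Proposition 4.1 can be applied to the family of all boxes. It has no polynomial algorithm, because such polygons can have exponentially many minimal vertices [15]. The polytopes
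$$\{c\in\mathbb R^{2k}_+\mid c_i+c_{k+i}=1,\ i=1,\dots,k\}$$
have $\nu_\varepsilon=2^k$ for every $\varepsilon$, since each vertex is the only zero of a non-negative linear function. They admit no FPTAS.

**Known costs.** The variables $y$ cannot be dropped from Theorem 5.2. Without them, and with $n=2$, the feasible region of (2) has at most two vertices. Two linear programs then minimize $Q$ over any polygon.

**Short lists that cannot be found.** Without preprocessing, the conditions of Theorems 5.1 and 5.2 cannot be replaced by bounds on the size of the lists.

**Proposition 6.1.** *There is a class of non-negative cost polytopes with $\nu(C)\le n/2+1$ over which the problem has no FPTAS, unless NP = RP.*

*Proof.* Let $\phi$ be a CNF formula in $k$ variables with at most one satisfying assignment, and with no variable repeated in a clause. Index $n=2k$ coordinates by the literals $i$ and $\bar i$. For an assignment $\alpha$, let $c(\alpha)$ be the sum of $c$ over the true literals. Define
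$$C_\phi=\{c\in[0,1]^{2k}\mid c(\alpha)\ge1\text{ for every }\alpha\text{ that falsifies }\phi\}.$$
To represent this set, introduce variables $u_i\le\min(c_i,c_{\bar i})$. For each clause, require that the costs of the negations of its literals, plus the $u_i$ of the variables outside it, sum to at least $1$.

The indicator vector $p_i$ of $\{i,\bar i\}$ lies in $C_\phi$. If $\phi$ is satisfiable, so does the indicator vector $p_0$ of the literals that are false under its satisfying assignment. Consider the linear programming value function
$$Q(c)=\sum_i\min(c_i,c_{\bar i})=\min_\alpha c(\alpha).$$

Let $c\in C_\phi$. If a falsifying assignment attains this minimum, then $Q(c)\ge1$ and $c\ge\sum_i\min(c_i,c_{\bar i})p_i$. Otherwise the satisfying assignment is the only minimizer. With $t=\min_i|c_i-c_{\bar i}|$, flipping one variable shows that $Q(c)+t\ge1$, and we have $c\ge\sum_i\min(c_i,c_{\bar i})p_i+tp_0$. In both cases $c$ is at least a convex combination of the points $p_i$. Hence $\nu(C_\phi)\le k+1$.

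Take $z^\star=1/2$. If $\phi$ is satisfiable, then $Q(p_0)=0$ and $Q(p_1)=1$, so $f^\star=0$. Otherwise $f^\star=1/2$. An FPTAS distinguishes these cases. By the theorem of Valiant and Vazirani [19], a polynomial algorithm that distinguishes one satisfying assignment from none implies NP = RP. □

**Bilinear programming.** Theorem 5.2 also classifies disjoint bilinear programs by one of their two feasible sets.

**Corollary 6.1.** *Assume (H1), and let $\mathcal U$ be a class of polytopes of the form (1). Consider the programs*
$$\min\{u^TWx+g^Tx\mid u\in U,\ x\in X\}$$
*with finite optimal value, where $U\in\mathcal U$ and the rational data $W$, $g$ and the polyhedron $X$ are arbitrary. They are polynomially solvable if and only if the vertices of each $U\in\mathcal U$ can be listed in polynomial time.*

*Proof.* Given the vertices, one linear program for each of them suffices. Conversely, put $C=\{(u,-u)\mid u\in U\}$. Every vertex of $C$ is minimal, and minimizing (2) over $C$ is a bilinear program of the stated kind. Given a minimizer, the proof of Proposition 2.1 solves the inverse problem over $C$. Now apply Theorem 5.2. □

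We have not characterized the classes that admit a polynomial algorithm for each fixed $\varepsilon$. The depth $\gamma$ in (6) decreases with $L$, so the present argument does not decide that question.
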